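# Root-$n$ inference under structured sparsity is equivalent to signal detection, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for one coefficient of a high-dimensional linear model with Gaussian errors and a sub-Gaussian design whose covariance is unknown and well conditioned. The other coefficients consist of at most $s$ strong signals in arbitrary positions, together with signals of any size whose support lies in a known family $\mathcal A$. The family is arbitrary. Let $\delta$ be the smallest squared norm at which vectors with support in $\mathcal A$ can be detected in standard Gaussian noise. We prove that no estimator is uniformly root-$n$ consistent if $\delta\gg\sqrt n$. We also prove that confidence intervals of length $O_P(n^{-1/2})$ exist if $\delta\log^{5/2}p\ll\sqrt n$ and $s\log p\ll n$. Thus, up to logarithms, the nuisance signal must be detectable at the rate $n^{-1/4}$, but it need not be estimable at that rate. The main tool is a duality theorem that covers any support family by overlapping groups, at a price governed by $\delta$. The estimator uses exhaustive search, and under the planted clique hypothesis no polynomial-time estimator can replace it in general. For signals confined to an unknown subnetwork, this gap appears at sparsity $n^{a}$ with $1/2<a<2/3$.

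## 1 Introduction

### 1.1 Background

The debiased Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) gives root-$n$ confidence intervals when the number of nonzero coefficients is $o(\sqrt n/\log p)$. Cai and Guo (2017) showed that this condition cannot be improved in general when the design covariance is unknown. It can be relaxed when the covariance is known (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). The condition is an instance of a familiar sufficient rule: estimate the nuisance parameter faster than $n^{-1/4}$ (Chernozhukov et al., 2018).

Li (2020) observed that the hard cases consist of weak signals. For Gaussian designs satisfying the irrepresentable condition, Li reduced the bias to order $s_-\log p/n$, where $s_-$ counts only the weak coefficients. The construction combines a bootstrap step with a correction score that is exactly orthogonal to the selected variables. Root-$n$ inference is then possible although the nuisance vector cannot be estimated at the rate $n^{-1/4}$. That rate is also known to be unnecessary over smoothness classes (Robins et al., 2008).

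These results leave open which property of the nuisance parameter decides whether root-$n$ inference is possible. Coefficient size cannot be the whole answer. Small coefficients may be easy to find together when their positions are constrained, as in structured sparsity models (Baraniuk et al., 2010; Huang, Zhang and Metaxas, 2011). Mitra and Zhang (2016) and Stucky and van de Geer (2018) debias structured estimators, but they control the remainder through the estimation error. Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals over unions of convex sets. Their general guarantees lose the square root of the logarithm of the number of sets, which here can be a power of $n$.

We answer the question for every support family, up to logarithmic factors. To our knowledge, no such characterization was available.

### 1.2 The model and the detection problem

Consider
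$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $\epsilon$ is independent of $X=(X_0,X_1,\dots,X_p)$. The target is $\beta_0$.

Let $\mathcal A$ be a family of subsets of $[p]=\{1,\dots,p\}$ that contains a nonempty set. Without loss of generality, $\mathcal A$ is closed under taking subsets. The parameter space $\mathcal P(s,\tau,\mathcal A)$ consists of all $\beta$ such that
$$\{k\in[p]:\beta_k\ne0\}\subseteq S\cup A,\qquad A\in\mathcal A,\quad |S|\le s,\quad |\beta_k|\ge\tau\ \text{ for }k\in S,\tag{1.2}$$
for some $S$ and $A$. The coefficients on $S$ are the strong signals, and $\tau$ will be at least a constant multiple of $\sigma\sqrt{\log p/n}$. The coefficients on $A$ are unrestricted. The quantities $s$, $\tau$ and $\mathcal A$ are known, whereas $S$, $A$ and $\sigma$ are not. Li's setting corresponds to the family of all sets of size at most $s_-$.

Now consider a simpler problem that has no design matrix. We observe $Y\sim N(\mu,I_p)$. Call $t>0$ *detectable* if some possibly randomized test $\phi$ satisfies
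$$E_0\phi+\sup\{E_\mu(1-\phi):\operatorname{supp}(\mu)\in\mathcal A,\ \|\mu\|_2^2=t\}\le 3/4 .$$
The *detection energy* $\delta=\delta(\mathcal A)$ is the infimum of the detectable $t$. At noise level $\sigma/\sqrt n$, the corresponding detection radius is $\sigma\sqrt{\delta/n}$.

#### 1.2.1 An example in which detection is easier than estimation

Let the covariates be the entries of a connectivity matrix on $N\ge k^2$ nodes. Suppose that the response depends only on the connections among $k$ unknown nodes. There are $b=\binom k2$ nuisance coefficients, and their estimation error is at least of order $\sigma\sqrt{b/n}$ even if the nodes are revealed. The usual rule therefore stops at $b\approx n^{1/2}$.

The detection energy, however, is only $b^{3/4}$ up to a logarithm. Our results place the boundary for inference at $b\approx n^{2/3}$, with no assumption on signal strength.

### 1.3 Summary of our contributions

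Write $L=\log(ep)$.

**(a)** For every $\mathcal A$, over Gaussian designs with covariance eigenvalues in $[1/2,2]$, any estimator of $\beta_0$ has worst-case error at least of order $\sigma\min(\delta/n,1)$ (Theorem 3.7).

**(b)** Suppose that the design is sub-Gaussian and well conditioned, $\tau\ge C_1\sigma\sqrt{L/n}$, $sL\ll n$ and $\delta L^{5/2}\ll\sqrt n$. For every $\mathcal A$ we construct an asymptotically normal estimator whose remainder is $O_P(\sigma\delta L^{5/2}/n)$ (Theorems 3.5 and 3.6, Corollary 3.8). It needs no irrepresentable condition, no sparsity of the precision matrix and no sample splitting. Together with (a), this locates the boundary at detection radius $\sigma n^{-1/4}$, up to logarithms.

**(c)** The step from detection to inference is a covering theorem (Theorem 3.4). Every $\mathcal A$ is contained in a weighted overlapping-group-sparse family whose detection energy is larger by at most a factor $O(L^{5/2})$. In particular, the second-moment method and a scan of chi-square statistics are both tight within such a factor, for every support family.

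**(d)** Our procedure searches over exponentially many sets. Under the planted clique hypothesis, no polynomial-time estimator can replace it in the example above (Theorem 3.9).

Several ingredients come from earlier work.

- The lower bound is a black-box version of the hidden-confounder construction of Cai and Guo (2017).
- The correction score is a Lagrangian form of Li's. Exact orthogonality to a subset of the variables already appears in Zhang and Zhang (2014).
- Combining estimators built for pairs of models follows Cai and Low (2004) and Juditsky and Nemirovski (2020).
- Chi-square scans and random-sign priors are classical (Baraud, 2002; Baraud, Huet and Laurent, 2003). Overlap bounds for combinatorial detection were developed by Arias-Castro et al. (2008) and Addario-Berry et al. (2010).
- The covering theorem is inspired by the duality between spread measures and fractional covers (Talagrand, 2010; Frankston et al., 2021). It also borrows from hypergraph containers the idea of indexing a large set by a few points (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). Its proof uses none of those results.

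### 1.4 Notations

We assume $p\ge2$. For $M\subseteq[p]$, let $P_M$ be the projection onto the span of $X_0$ and $\{X_k:k\in M\}$, and let $P_M^\perp=I_n-P_M$. Let $\hat b^M\in\mathbb R^{p+1}$ be the least squares fit on these columns, extended by zeros. The indicator vector of a set $B$ is $\mathbf 1_B$. We write $a_n\ll b_n$ for $a_n=o(b_n)$. The constants $c$ and $C$ may change from line to line and depend only on the constants in the design conditions.

### 1.5 Organization of the rest of the paper

Section 2 describes the procedure and Section 3 states the results. Section 4 works out examples, and Section 5 discusses limitations. The theorems are proved in Section 6 and the lemmas in the Appendix.

## 2 Debiasing by pairwise comparison

### 2.1 Dictionaries of groups

A *dictionary* is a collection of nonempty subsets of $[p]$, called groups, that includes all singletons. Each group $G$ has an integer *length* $\ell(G)$ with $1\le\ell(G)\le|G|$. For each $\ell$, at most $(2p)^\ell$ groups have length $\ell$. The length measures the number of indices needed to name the group.

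The *price* of a set $V\subseteq[p]$ is
$$\gamma(V)=\min\Big\{\sum_i\sqrt{\ell(G_i)|G_i|}:\ V=\bigcup_iG_i\Big\},\qquad\gamma(\emptyset)=0 .$$
Directly from the definition,
$$\gamma(V\cup V')\le\gamma(V)+\gamma(V'),\qquad\gamma(V)\le|V|\le\gamma(V)^2.\tag{2.1}$$

The dictionary *covers $\mathcal A$ at price $R$ and size $d$* if every $A\in\mathcal A$ is contained in a member of
$$\mathcal V=\{V:\gamma(V)\le R,\ |V|\le d\}.$$
By (2.1) we may and do assume $1\le R\le d\le R^2$. When no size is mentioned, $d=R^2$.

### 2.2 The procedure for constructing confidence intervals

Fix a dictionary that covers $\mathcal A$ at price $R$ and size $d$.

**(i) Selecting a model.** Consider pairs $(T,V)$ with $T\subseteq[p]$, $|T|\le s$ and $V\in\mathcal V$, and put $M=T\cup V$. Call a pair *admissible* if $|\hat b^M_k|\ge\tau/2$ for all $k\in T$. Let $(\hat T,\hat V)$ be an admissible pair minimizing
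$$\hat\sigma^2_M=\frac{\|P_M^\perp y\|_2^2}{n-1-|M|}.$$
Set $\hat M=\hat T\cup\hat V$ and $\hat\sigma=\hat\sigma_{\hat M}$.

**(ii) Comparing enlargements of the model.** Let $\mathcal U=\{V\cup H:V\in\mathcal V,\ H\subseteq[p],\ |H|\le R\}$. With the scores $z_W$ defined below, set
$$\hat\beta_0=\min_{U\in\mathcal U}\ \max_{U'\in\mathcal U}\ \frac{\langle z_{\hat M\cup U\cup U'},\,y\rangle}{n}.\tag{2.2}$$

**(iii) Forming the interval.** With $\Phi$ the standard normal distribution function, report
$$\hat\beta_0\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\|z_{\hat M}\|_2/n.\tag{2.3}$$

### 2.3 The correction score

For $W\subseteq[p]$ and $\lambda>0$, define $z_W=X\kappa^W$, where
$$\kappa^W\in\operatorname*{arg\,min}_{\kappa\in\mathbb R^{p+1}}\Big\{\frac{\|X\kappa\|_2^2}{2n}-\kappa_0+\lambda\sum_{k\in[p]\setminus W}|\kappa_k|\Big\}.\tag{2.4}$$
The KKT conditions show that $z=z_W$ satisfies
$$X_0^Tz=n,\qquad X_k^Tz=0\ \ (k\in W),\qquad|X_k^Tz|\le n\lambda\ \ (k\in[p]).\tag{2.5}$$
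Hence $\langle z_W,y\rangle/n$ is exactly unbiased for $\beta_0$ whenever $W$ contains the nuisance support. Under the conditions below, all these minimizers and least squares fits exist. On other designs the output can be defined arbitrarily.

## 3 Theoretical properties

The finite-sample upper bound treats the design as fixed and uses the following condition (Zhang and Huang, 2008).

**Condition 3.1 (Sparse Riesz condition).** There are an integer $2\le m\le n$ and constants $0<c_*\le c^*$ such that
$$c_*\|u\|_2^2\le\|Xu\|_2^2/n\le c^*\|u\|_2^2$$
whenever $u$ has at most $m$ nonzero entries.

We write $m_0=c_*m/(8c^*)$ and $\mathcal W=\{W\subseteq[p]:|W|+1\le m_0\}$.

**Condition 3.2 (Sub-Gaussian designs).** The rows $x_i$ of $X$ are i.i.d. with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$, and $\Sigma^{-1/2}x_i$ has sub-Gaussian norm bounded by a fixed constant.

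Under Condition 3.2 there is $c>0$ with the following property. If $cn/L\ge2$, then with probability at least $1-2e^{-cn}$, Condition 3.1 holds with
$$m=\lfloor cn/L\rfloor,\qquad c_*=C_{\min}/2,\qquad c^*=2C_{\max}.\tag{3.1}$$
This follows from Theorem 5.39 of Vershynin (2012), applied to each whitened submatrix with $m$ columns, and a union bound.

### 3.1 Preliminary lemmas

The first lemma shows that the correction score changes little when a few variables are added to $W$.

**Lemma 3.1 (Stability of the score).** Assume Condition 3.1 and $\lambda\ge2/\sqrt{m_0}$. For $W\in\mathcal W$, the minimum in (2.4) is attained, $z_W$ is the shortest vector satisfying (2.5), and
$$n/c^*\le\|z_W\|_2^2\le4n/c_*.$$
For $W'\subseteq W\in\mathcal W$,
$$\|z_W-z_{W'}\|_2^2\le n\lambda^2|W\setminus W'|/c_*.\tag{3.2}$$

The second lemma explains the definition of the price.

**Lemma 3.2 (Maximal inequality).** Fix a dictionary, a set $S\subseteq[p]$, a number $a\ge0$ and a family $\mathcal F$ closed under taking subsets. Suppose that random variables $\xi_W$, $W\in\mathcal F$, satisfy
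$$P\big(|\xi_W-\xi_{W'}|>\sqrt{|W\setminus W'|\,x}+ax\big)\le2e^{-x}\qquad(W'\subseteq W,\ x>0).$$
Then, with probability at least $1-p^{-3}$, for all $V,H\subseteq[p]$ with $S\cup V\in\mathcal F$,
$$|\xi_{(S\cup V)\setminus H}-\xi_S|\le(\gamma(V)+|H|)(6\sqrt L+12aL).$$

The selected model is compared with the deterministic set
$$S^\circ=\{k\in[p]:|\beta_k|\ge\tau/4\}.$$

**Lemma 3.3 (Model selection).** Assume Condition 3.1, and let the dictionary cover $\mathcal A$ at price $R$ and size $d$. Suppose that
$$L\le n,\qquad7(s+d)\le m_0,\qquad\tau\ge C_1\sigma\sqrt{L/n},\tag{3.3}$$
where $C_1$ is a sufficiently large constant. For every $\beta\in\mathcal P(s,\tau,\mathcal A)$, with probability at least $1-3/p$,
$$|\hat T\setminus S^\circ|+|S^\circ\setminus\hat M|\le R,\tag{3.4}$$
$$\|\beta_{[p]\setminus\hat M}\|_2^2\le\frac{C\sigma^2RL}{n},\qquad\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le C\Big(\sqrt{\frac Ln}+\frac{RL}n\Big).\tag{3.5}$$

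The omitted signal is thus controlled by $R$, which can be as small as $\sqrt d$. The error in estimating the retained coefficients can be much larger.

### 3.2 Illustration of the bias correction

Suppose that we used the single score $z_{\hat M}$ with $\lambda\asymp\sqrt{L/n}$. By (3.2), (3.5) and the Cauchy–Schwarz inequality, its bias would be at most of order $\sigma L\sqrt{dR}/n$. This suffices for ordinary sparsity, where $d=R$, but not for a general family.

Step (ii) avoids this loss. On the event (3.4), some $U^*\in\mathcal U$ makes $\hat M\cup U^*$ contain the nuisance support. Every entry in the row or the column $U^*$ of the array in (2.2) is then free of omitted-variable bias. The min–max lies between the smallest entry of that column and the largest entry of that row.

These entries differ only through their noise terms. Lemmas 3.1 and 3.2 bound all the differences at once by a multiple of $\sigma RL/n$. The procedure never has to identify $U^*$.

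### 3.3 Main theorems

We first relate covers to detection. Define the *overlap capacity*
$$\rho=\sup\Big\{r\ge0:\ \min_\pi E\exp\Big(\frac{r^2|B\cap B'|}{|B||B'|}\Big)\le2\Big\},\tag{3.6}$$
where $B$ and $B'$ are independent draws from a distribution $\pi$ on the nonempty members of $\mathcal A$.

**Theorem 3.4 (Detection and covering).** The following hold for every family $\mathcal A$.

1. $\rho\le2\delta$.
2. Some dictionary covers $\mathcal A$ at price $3\rho L^{3/2}$, and hence at price $6\delta L^{3/2}$.
3. If a dictionary covers $\mathcal A$ at price $R$, then $\delta\le72RL$.

The test used in part 3 works simultaneously for all $\|\mu\|_2^2\ge72RL$. Therefore, replacing the equality $\|\mu\|_2^2=t$ by an inequality in the definition of $\delta$ changes it by at most a factor $O(L^{5/2})$.

**Theorem 3.5 (The remaining bias).** Under the assumptions of Lemma 3.3, let $\lambda\ge2/\sqrt{m_0}$. For every $\beta\in\mathcal P(s,\tau,\mathcal A)$, with probability at least $1-4/p$,
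$$\hat\beta_0-\beta_0=\frac{\langle z_{S^\circ},\epsilon\rangle}n+\mathrm{rem},\qquad|\mathrm{rem}|\le C\sigma\lambda R\sqrt{\frac Ln}.$$

The vector $z_{S^\circ}$ does not depend on $\epsilon$, so the leading term is exactly Gaussian. Under (3.1) we can take $\lambda\asymp\sqrt{L/n}$, and the remainder is $O(\sigma RL/n)$. The number of strong signals does not appear in this bound.

**Theorem 3.6 (Asymptotic normality).** Assume Condition 3.2 and let $n,p\to\infty$. Let $\lambda=C_2\sqrt{L/n}$ and $\tau\ge C_1\sigma\sqrt{L/n}$, with sufficiently large constants $C_1$ and $C_2$. Suppose that the dictionary covers $\mathcal A$ at price $R$, with $sL\ll n$ and $RL\ll\sqrt n$. Then, uniformly over $\mathcal P(s,\tau,\mathcal A)$ and over the designs,
$$\frac{n(\hat\beta_0-\beta_0)}{\hat\sigma\|z_{\hat M}\|_2}\ \xrightarrow{d}\ N(0,1),$$
and the interval (2.3) has length $O_P(\sigma/\sqrt n)$. If the rows of $X$ are Gaussian, then also
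$$\|z_{\hat M}\|_2^2/n\le(\Sigma^{-1})_{00}+o_P(1).$$

The last inequality says that the asymptotic variance is at most that of the usual debiased Lasso.

For the converse, let $\mathcal G$ be the class of centered Gaussian designs with i.i.d. rows and covariance eigenvalues in $[1/2,2]$.

**Theorem 3.7 (Lower bound).** Let $n\ge20$. For every family $\mathcal A$ and every estimator $\tilde\beta_0$, even with $\sigma$ known, there are $\beta\in\mathcal P(0,\tau,\mathcal A)$ and a design in $\mathcal G$ for which
$$P\Big(|\tilde\beta_0-\beta_0|>\frac\sigma{10}\min\Big(\frac\delta n,1\Big)\Big)>\frac15 .$$
Consequently, every interval with uniform coverage $0.95$ has worst-case expected length at least $0.03\,\sigma\min(\delta/n,1)$.

Using the cover from Theorem 3.4 in Theorems 3.5 and 3.6, and adding Theorem 3.7, gives the characterization.

**Corollary 3.8 (The root-$n$ boundary).** Consider all designs satisfying Condition 3.2, with constants that allow $\mathcal G$. Let $n,p\to\infty$, $sL\ll n$ and $\tau\ge C_1\sigma\sqrt{L/n}$. The following hold for every sequence of families $\mathcal A$.

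1. If $\delta L^{5/2}\ll\sqrt n$, there are confidence intervals of length $O_P(\sigma/\sqrt n)$ with asymptotically exact coverage, uniformly over $\mathcal P(s,\tau,\mathcal A)$. The estimator has remainder $O_P(\sigma\delta L^{5/2}/n)$.
2. If $\delta\gg\sqrt n$, no estimator has error $O_P(\sigma/\sqrt n)$ uniformly over this model.

### 3.4 When computation is restricted

We count real arithmetic, evaluations of standard functions and draws of standard random variables as single operations.

**Condition 3.3 (Planted clique hypothesis).** Along any sequence with $N\to\infty$ and $k\le N^{1/3}$, consider testing the random graph $G(N,1/2)$ against the same graph with a clique planted on $k$ random nodes. Every randomized polynomial-time test has error probabilities summing to at least $1-o(1)$.

**Theorem 3.9 (A computational gap).** Let $\mathcal A$ be the subnetwork family of Section 1.2.1. Take $k=\lfloor n^{a/2}\rfloor$ and $N=k^3$, where $a\in(1/2,2/3)$ is fixed, and let $s=0$. Then Theorem 3.6 gives root-$n$ confidence intervals over $\mathcal G$. Under Condition 3.3, however, every polynomial-time estimator $\tilde\beta_0$ satisfies, for all large $n$,
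$$\sup_{\mathcal P(0,\tau,\mathcal A),\ \mathcal G}P\Big(|\tilde\beta_0-\beta_0|>\frac{c\,\sigma n^{a-1}}{\log n}\Big)>\frac15 .$$

Estimation of the whole vector has no such polynomial gap in this example. The Lasso attains squared error $O_P(\sigma^2k^2L/n)$, and order $\sigma^2k^2/n$ is necessary even when the support is known. Xie and Huang (2026) study computational barriers for linear functionals with general loadings under ordinary sparsity. The gap here concerns a single coefficient and comes from the structure of the nuisance support.

## 4 Examples

We use one elementary bound. Let $J$ be the size of the intersection of two independent uniform $g$-subsets of $[N]$, where $N\ge g^2$. By Theorem 4 of Hoeffding (1963), its moment generating function is at most that of $\mathrm{Bin}(g,g/N)$. Hence
$$Ee^{J/2}\le\exp(e^{1/2}-1)<2.\tag{4.1}$$

### 4.1 Ordinary sparsity and blocks

Divide $[p]$ into $N$ blocks of size $b$, and let $\mathcal A$ consist of the sets that meet at most $g$ blocks. Giving each block length one yields a cover with $R=g\sqrt b$ and $d=gb$.

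Suppose that $N\ge g^2$. For two independent uniform unions of $g$ blocks, $|B\cap B'|/(|B||B'|)=J/R^2$. By (4.1), $\rho\ge R/\sqrt2$. The root-$n$ boundary is therefore $g^2b\approx n$, up to logarithms.

With $b=1$ and $g=s_-$, Theorem 3.5 gives the remainder $O_P(\sigma s_-L/n)$ under Condition 3.2, provided that $(s+s_-)L\le cn$. This is Li's rate, obtained here without the irrepresentable condition but with exhaustive search.

### 4.2 Subnetworks and subarrays

Fix $q\ge2$ and index the covariates by the $q$-subsets of $[N]$. Allow as supports the collections of $q$-subsets that lie in a common $k$-set, where $k>q$ and $N\ge k^2$. A maximal support has $b=\binom kq\ge k$ elements. Giving each maximal support length $k$ yields a cover with $R=\sqrt{kb}$ and $d=b$.

For two independent uniform maximal supports,
$$\frac{|B\cap B'|}{|B||B'|}=\binom Jq\Big/b^2\le\frac J{kb}=\frac J{R^2},$$
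so again $\rho\ge R/\sqrt2$.

In the setting of Corollary 3.8, with $bL\le cn$, the minimax error therefore lies between
$$c\sigma\Big(\frac1{\sqrt n}+\frac{\sqrt{kb}}n\Big)\qquad\text{and}\qquad C\sigma\Big(\frac1{\sqrt n}+\frac{\sqrt{kb}\,L}n\Big).$$
The first term is the usual parametric bound. Up to logarithms, the root-$n$ boundary is $b\approx n^{q/(q+1)}$.

### 4.3 Trees and staircases

Let the covariates be the nodes of a complete binary tree with $N$ leaves. Allow all subsets of rooted subtrees with at most $b$ nodes, where $1+\log_2N\le b\le\sqrt N$. Any $g=\lfloor b/(1+\log_2N)\rfloor$ leaves form an allowed support, so $\rho\ge g/\sqrt2$. Singletons give a cover at price $b$. The boundary thus stays at $b\approx\sqrt n$, up to logarithms.

In contrast, index the covariates by $[b]^2$. Allow all subsets of staircases with at most $b$ cells, where a staircase is a set closed under decreasing either coordinate. Every such set lies in the single group $\{(i,j):ij\le b\}$, which has at most $b(1+\log b)$ cells. This gives a cover at price $\sqrt{b(1+\log b)}$. A point mass in (3.6) gives $\rho\ge\sqrt{b\log2}$. The boundary is now $b\approx n$, up to logarithms. The useful group in this example is not itself an allowed support.

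## 5 Discussion

For every support family, the possibility of root-$n$ inference under an unknown well-conditioned design is determined, up to logarithms, by a detection problem with no design at all. Strong signals can be added until their number approaches $n/\log p$.

The results have limitations.

- The two conditions in Corollary 3.8 differ by a factor $L^{5/2}$, and we do not know the best exponent.
- When $\delta\gg\sqrt n$, we determine the rate only for families that have a nearly optimal cover of size at most $cn/L$.
- The errors are Gaussian, and $s$, $\tau$ and $\mathcal A$ are known.
- The procedure establishes what is statistically possible. It is not a practical algorithm, and we report no simulations.

In view of Theorem 3.9, it would be useful to know which families allow the boundary to be reached in polynomial time.

## 6 Proofs of main theorems

We use the following bound of Laurent and Massart (2000):
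$$P(|\chi^2_k-k|>2\sqrt{kx}+2x)\le2e^{-x}.\tag{6.1}$$
The upper tail alone has probability at most $e^{-x}$.

### 6.1 Proof of Theorem 3.4

For nonempty $B\in\mathcal A$, write $w=\mathbf 1_B/|B|$, and define $w'$ from $B'$ in the same way. The exponent in (3.6) is $r^2\langle w,w'\rangle$. We have $\langle w,w'\rangle\le1$ and $E\langle w,w'\rangle=\|Ew\|_2^2\ge1/p$. Thus $\sqrt{\log2}\le\rho<\infty$.

**Part 1.** Let $r<\rho$, take $\pi$ as in (3.6), and let $0<t\le r/2$. Draw $B$ from $\pi$ and set $\mu_k=\pm\sqrt{tw_k}$ with independent uniform signs. Then $\|\mu\|_2^2=t$. The chi-square divergence of the resulting mixture from $N(0,I_p)$ satisfies
$$1+\chi^2=E\prod_k\cosh\big(t\sqrt{w_kw_k'}\big)\le Ee^{t^2\langle w,w'\rangle/2}\le2^{1/8},$$
where the last step is Jensen's inequality. The total variation distance is at most $\frac12(2^{1/8}-1)^{1/2}<1/4$. Hence $t$ is not detectable, and $\delta\ge\rho/2$.

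**Part 2.** Put $r=2\rho$.

*Step 1: convex constraints that bound the exponential moment.* For a word $I=(i_1,\dots,i_D)\in[p]^D$, write $|I|=D$ and $w^I=w_{i_1}\cdots w_{i_D}$. For the empty word, $w^I=1$. Suppose that some $\pi$ satisfies
$$r\,\|E[w^Iw]\|_2\le\sqrt{(|I|+1)/2}\ E[w^I]\tag{6.2}$$
for every word $I$. Let $M_D=E\langle w,w'\rangle^D$. Expanding the power and using independence gives
$$M_D=\sum_{|I|=D}(Ew^I)^2,\qquad M_{D+1}=\sum_{|I|=D}\|E[w^Iw]\|_2^2.$$
So (6.2) implies $r^2M_{D+1}\le(D+1)M_D/2$, and by induction $r^{2D}M_D/D!\le2^{-D}$. Summing over $D$ yields $Ee^{r^2\langle w,w'\rangle}\le2$, which contradicts $r>\rho$.

Since $w^I\ge0$ and $\|w\|_2\le1$, inequality (6.2) holds automatically when $|I|\ge2r^2$. Every $\pi$ therefore violates it for some word in the finite set $\mathcal I=\{I:|I|<2r^2\}$.

*Step 2: duality.* Consider the compact convex set of collections $(c_I,v_I)_{I\in\mathcal I}$ with
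$$v_I\in[0,\infty)^p,\qquad\|v_I\|_2\le c_I,\qquad\sum_Ic_I=1.$$
Define the bilinear payoff
$$\Psi(\pi;c,v)=\sum_{I\in\mathcal I}E_\pi\Big[w^I\Big(r\langle v_I,w\rangle-c_I\sqrt{(|I|+1)/2}\Big)\Big].$$
For each $\pi$, its maximum over $(c,v)$ is positive. Indeed, put all the weight on a violated word $I$ and take $v_I$ to be the unit vector in the direction $E[w^Iw]$.

By compactness and the minimax theorem, a single $(c,v)$ has positive payoff against every $\pi$. Apply this to the point mass at $B$. At least one summand must be positive. With $u_I=v_I/\|v_I\|_2$ for the nonzero $v_I$, we conclude that every nonempty $B\in\mathcal A$ has a word $I$ satisfying
$$\langle u_I,w\rangle>\frac1r\sqrt{\frac{|I|+1}2}.\tag{6.3}$$
The vectors $u_I$ do not depend on $B$.

*Step 3: from vectors to groups.* Let $G_{I,j}$ consist of the indices of the $j$ largest entries of $u_I$, with ties broken in a fixed order. Denote the ordered entries by $u_{(1)}\ge\dots\ge u_{(p)}$ and put $u_{(p+1)}=0$. Then
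$$u_I=\sum_j(u_{(j)}-u_{(j+1)})\mathbf 1_{G_{I,j}},$$
and
$$\sum_j(u_{(j)}-u_{(j+1)})\sqrt j=\sum_ju_{(j)}(\sqrt j-\sqrt{j-1})\le\Big(\sum_{j\le p}\frac1j\Big)^{1/2}\le\sqrt L.$$
Together with (6.3), this shows that some $j$ satisfies
$$\frac{|B\cap G_{I,j}|}{|B|}\ge\frac{\sqrt{(|I|+1)j}}{r\sqrt{2L}}.\tag{6.4}$$

Form a dictionary from the singletons and the sets $G_{I,j}$ with $j\ge|I|+1$. Give $G_{I,j}$ the length $|I|+1$, taking the smallest value if a set occurs more than once. At most $p^\ell+p\le(2p)^\ell$ groups have length $\ell$. For all $I$ and $j$,
$$\gamma(G_{I,j})\le\sqrt{(|I|+1)j}.$$
When $j<|I|+1$, this follows by writing $G_{I,j}$ as a union of singletons.

*Step 4: greedy covering.* Start from $B_0=A\in\mathcal A$. While $B_i$ is nonempty, choose $G_i$ as in (6.4) and set $B_{i+1}=B_i\setminus G_i$. Each $B_i$ belongs to $\mathcal A$, and each step removes at least one element. Thus $V=\bigcup_iG_i$ contains $A$, and
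$$\gamma(V)\le r\sqrt{2L}\sum_i\frac{|B_i|-|B_{i+1}|}{|B_i|}\le r\sqrt{2L}\sum_{j=1}^{|A|}\frac1j\le3\rho L^{3/2}.$$

**Part 3.** Reject $\mu=0$ when
$$\max_{\gamma(V)\le R}\big(\|Y_V\|_2^2-|V|\big)>36RL.$$
Under the null, apply Lemma 3.2 with $S=\emptyset$, $a=1$ and $\xi_W=(\|Y_W\|_2^2-|W|)/2$. Its hypothesis is (6.1). The type I error is at most $p^{-3}\le1/8$.

Suppose that $\|\mu\|_2^2=t\ge72RL$, and choose $V\supseteq\operatorname{supp}(\mu)$ with $\gamma(V)\le R$. Then $\|Y_V\|_2^2-|V|$ has mean $t$ and variance at most $2R^2+4t$. By Chebyshev's inequality, the type II error is at most $8R^2/t^2+16/t<1/4$. ∎

### 6.2 Proof of Theorem 3.5

Let $S$ and $A$ be as in (1.2), and choose $V^*\in\mathcal V$ containing $A$. Then $S\subseteq S^\circ\subseteq S\cup V^*$. In particular $|S^\circ|\le s+d$, and $S^\circ\cup V^*$ contains the nuisance support.

For $W\in\mathcal W$, put
$$\xi_W=\frac{\langle z_W,\epsilon\rangle}{\sigma\lambda\sqrt{2n/c_*}}.$$
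By (3.2), the increment $\xi_W-\xi_{W'}$ is Gaussian with variance at most $|W\setminus W'|/2$ when $W'\subseteq W$. Lemma 3.2 therefore applies with $a=0$ and base set $S^\circ$. We work on the intersection of its event with that of Lemma 3.3, which has probability at least $1-4/p$.

Put $F=\hat T\setminus S^\circ$ and $H=S^\circ\setminus\hat M$. For any $U,U'\in\mathcal U$, the set $W=\hat M\cup U\cup U'$ equals $(S^\circ\cup\tilde V)\setminus\tilde H$, where
$$\tilde V=\hat V\cup F\cup U\cup U',\qquad\tilde H=H\setminus(U\cup U').$$
By (2.1) and (3.4), $\gamma(\tilde V)+|\tilde H|\le6R$. Also $|S^\circ\cup\tilde V|+1\le2s+6d+1\le m_0$. Hence, simultaneously for all such $W$,
$$\frac{|\langle z_W-z_{S^\circ},\epsilon\rangle|}n\le\Delta:=36\sqrt{2/c_*}\ \sigma\lambda R\sqrt{L/n}.\tag{6.5}$$

Let $\theta(U,U')$ denote the entries of the symmetric array in (2.2). The set $U^*=V^*\cup H$ belongs to $\mathcal U$, and $\hat M\cup U^*\supseteq S^\circ\cup V^*$. By (2.5) and (6.5), every $\theta(U^*,U)=\theta(U,U^*)$ is within $\Delta$ of $\beta_0+\langle z_{S^\circ},\epsilon\rangle/n$. The result follows from
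$$\min_U\theta(U,U^*)\le\hat\beta_0\le\max_{U'}\theta(U^*,U').\qquad∎$$

### 6.3 Proof of Theorem 3.6

Condition on a design satisfying Condition 3.1 with (3.1), an event whose probability tends to one. Since $dL\le R^2L\ll n$, the assumptions of Theorem 3.5 hold for large $n$. The remainder is $O(\sigma RL/n)=o(\sigma/\sqrt n)$. Moreover, $\langle z_{S^\circ},\epsilon\rangle/(\sigma\|z_{S^\circ}\|_2)$ is standard normal, and $\|z_{S^\circ}\|_2\asymp\sqrt n$.

By (3.5), $\hat\sigma/\sigma\to1$ in probability. Apply (3.2) twice, passing through $S^\circ\cup\hat M$. With (3.4) and $|\hat V|\le R^2$, this gives
$$\|z_{\hat M}-z_{S^\circ}\|_2\le3R\lambda\sqrt{n/c_*}=o(\sqrt n).$$
All the bounds are uniform, which proves the first two assertions.

Now suppose that the rows are Gaussian. Put $\Theta=\Sigma^{-1}$ and $\eta=X\Theta_{\cdot0}$. Then $\eta\sim N(0,\Theta_{00}I_n)$ is independent of $X_1,\dots,X_p$. Also $X_0=\eta/\Theta_{00}+f$, where $f$ is a fixed linear combination of those columns and $E\|f\|_2^2\le nC_{\max}$.

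Let $z$ be the residual from projecting $\eta$ onto the span of $\{X_k:k\in S^\circ\}$. Conditioning on $X_1,\dots,X_p$ and using $|S^\circ|=o(n)$, we obtain
$$\|z\|_2^2/n=\Theta_{00}+o_P(1),\qquad X_0^Tz/n=1+o_P(1).$$
A Gaussian union bound gives $\max_{k\in[p]}|X_k^Tz|/n\le C\sqrt{L/n}$ with probability tending to one. For large $C_2$, the vector $nz/(X_0^Tz)$ therefore satisfies (2.5) with $W=S^\circ$. The minimum-norm property in Lemma 3.1 completes the proof. ∎

### 6.4 Proof of Theorem 3.7

We prove the following reduction.

> Let $0<t\le n$. Suppose that $|\tilde\beta_0-\beta_0|\le\sigma t/(5n)$ with probability at least $4/5$, throughout $\mathcal P(0,\tau,\mathcal A)$ and $\mathcal G$. Then $t$ is detectable, by a test that makes one call to $\tilde\beta_0$ and $O(np)$ further operations.

The first assertion of the theorem follows by taking $t=\min(\delta/2,n)$. The second follows by applying the first to the midpoint of the interval.

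*A regression model for each signal.* Let $\operatorname{supp}(\mu)\in\mathcal A$ and $\|\mu\|_2^2=t$. Put
$$v=\mu/\sqrt{2n},\qquad u=\|v\|_2^2/2=t/(4n)\le1/4.$$
Fix $\zeta\in\{-1,1\}$. Generate one observation from independent $x_0,y'\sim N(0,1)$ and $g\sim N(0,I_p)$ by setting
$$h=\frac{y'-\zeta x_0}{\sqrt2},\qquad x=hv+g,\qquad y=\sigma\sqrt{1+u}\ y'.\tag{6.6}$$
The covariance of $(x_0,x)$ has eigenvalues $1$ and $1+u\pm\sqrt{u+u^2}$, all of which lie in $[1/2,2]$. Completing the square in the joint density gives
$$y\mid(x_0,x)\sim N\Big(\frac{\zeta\sigma u}{\sqrt{1+u}}\,x_0+\frac{\sigma\,v^Tx}{\sqrt{2(1+u)}},\ \sigma^2\Big).$$
This is a model in the class, and $\zeta\beta_0>\sigma t/(5n)$.

*Simulating the model.* Given $Y\sim N(\mu,I_p)$, draw $\zeta$ uniformly. Generate $n$ copies of $(x_0,y',h,y)$ as in (6.6), which does not require $\mu$. Let $\mathbf h\in\mathbb R^n$ collect the values of $h$, and put
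$$e=\mathbf h/\|\mathbf h\|_2,\qquad a=\min\big(1,\|\mathbf h\|_2/\sqrt{2n}\big).$$
With independent standard Gaussian $g'\in\mathbb R^p$ and $Z\in\mathbb R^{n\times p}$, set
$$(X_1,\dots,X_p)=e\big(aY+\sqrt{1-a^2}\,g'\big)^T+(I_n-ee^T)Z.$$
Given the variables generated before it, this matrix has independent normal entries of variance one and mean matrix $ae\mu^T$. Run the estimator on these data and reject $\mu=0$ if $\zeta\tilde\beta_0>0$.

If $\mu=0$, the data are independent of $\zeta$, so the rejection probability is at most $1/2$.

Under the alternative, the mean matrix equals $\mathbf hv^T$ whenever $\|\mathbf h\|_2^2\le2n$. The simulated sample is therefore within total variation distance
$$P(\chi^2_n>2n)\le(2/\mathrm e)^{n/2}\le1/20$$
of an i.i.d. sample from (6.6). The type II error is at most $1/5+1/20$, and the two errors sum to at most $3/4$. ∎

### 6.5 Proof of Theorem 3.9

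By Section 4.2, the family has a cover with $R\le k^{3/2}\le n^{3a/4}$. Since $L=O(\log n)$ and $a<2/3$, Theorem 3.6 applies.

For the lower bound we use the Gaussianization of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Put $\omega=1/(10\sqrt{\log N})$. Let $Q_1$ be $N(\omega,1)$ conditioned to be at most $4\sqrt{\log N}$. For large $N$, the conditioning event has probability at least $1-N^{-4}$. The density of $Q_1$ with respect to $N(0,1)$ is then at most $e^{0.4}/(1-N^{-4})\le2$. Hence $Q_0=2N(0,1)-Q_1$ is a probability measure.

Both laws can be sampled by rejection from $N(0,1)$ with acceptance probability $1/2$. Stopping after $N$ trials for each of the $p=\binom N2$ draws changes their joint law by $o(1)$.

Given a graph, replace each edge by an independent draw from $Q_1$ and each non-edge by an independent draw from $Q_0$. Under the null, the result is $N(0,I_p)$. Given a planted clique with edge set $B$, it is within total variation distance $k^2N^{-4}$ of $N(\omega\mathbf 1_B,I_p)$. This mean vector has squared norm
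$$t=\omega^2\binom k2\asymp n^a/\log n,$$
which is at most $n$.

Suppose that, for infinitely many $n$, a polynomial-time estimator had error at most $\sigma t/(5n)$ with probability at least $4/5$ throughout the model. The reduction in Section 6.4 would give a polynomial-time planted clique test with total error at most $3/4+o(1)$. This contradicts Condition 3.3. ∎

## Appendix A. Proofs of the lemmas in Section 3

### A.1 Proof of Lemma 3.1

We begin with Maurey's sampling argument, as in Oliveira (2016). Put $Q=X^TX/n-c_*I$ and fix $\kappa\ne0$. Let $\tilde\kappa$ be the average of $m$ independent vectors, each equal to $\|\kappa\|_1\operatorname{sgn}(\kappa_k)\mathbf 1_{\{k\}}$ with probability $|\kappa_k|/\|\kappa\|_1$. Since $\tilde\kappa$ is $m$-sparse,
$$0\le E\,\tilde\kappa^TQ\tilde\kappa\le(1-1/m)\,\kappa^TQ\kappa+c^*\|\kappa\|_1^2/m .$$

Write $u(\kappa)=\|X\kappa\|_2/\sqrt n$ and $N(\kappa)=\sum_{k\in[p]\setminus W}|\kappa_k|$. The last display gives
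$$\sqrt{c_*}\,\|\kappa\|_2\le u(\kappa)+\sqrt{2c^*/m}\,\|\kappa\|_1.$$
Since $\|\kappa\|_1\le N(\kappa)+\sqrt{m_0}\|\kappa\|_2$, we obtain
$$\|\kappa\|_2\le\frac{2u(\kappa)}{\sqrt{c_*}}+\frac{N(\kappa)}{\sqrt{m_0}}\le\frac{2u(\kappa)}{\sqrt{c_*}}+\frac\lambda2N(\kappa).\tag{A.1}$$
The objective in (2.4) is thus at least $u^2/2-2u/\sqrt{c_*}+\lambda N/2$. By (A.1) its sublevel sets are bounded, so a minimizer $\kappa=\kappa^W$ exists.

Taking the inner product of the KKT equations with $\kappa$ gives $u^2=\kappa_0-\lambda N$. By (A.1), $u^2\le4/c_*$. The lower bound on $\|z_W\|_2$ follows from $n=X_0^Tz_W\le\sqrt{c^*n}\,\|z_W\|_2$.

If $z$ satisfies (2.5), then
$$\langle z,z_W\rangle/n\ge\kappa_0-\lambda N=\|z_W\|_2^2/n.$$
Hence $\|z\|_2\ge\|z_W\|_2$.

Next we show that $\kappa$ is sparse. Let $T$ be any set of at most $m$ indices in $[p]\setminus W$ at which $\kappa$ is nonzero. At these indices $|X_k^Tz_W|=n\lambda$. Therefore
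$$|T|\lambda^2=\|X_T^Tz_W\|_2^2/n^2\le c^*u^2\le4c^*/c_*,$$
which gives $|T|\le m/8$. There are consequently at most $m/8$ such indices in total, and $\kappa$ has at most $m/8+m_0\le m/4$ nonzero entries.

Finally, let $W'\subseteq W$ and $\Delta=\kappa^W-\kappa^{W'}$. Then $\Delta$ is $m$-sparse, and
$$\|X\Delta\|_2^2/n=\sum_{k=0}^p\Delta_k\,X_k^T(z_W-z_{W'})/n.$$
The terms with $k\in W'\cup\{0\}$ vanish. Those with $k\in[p]\setminus W$ are nonpositive, by the KKT conditions and the monotonicity of the subdifferential of $|\cdot|$. Each remaining term is at most $\lambda|\Delta_k|$. Thus
$$\frac{\|X\Delta\|_2^2}n\le\lambda\sqrt{|W\setminus W'|}\,\|\Delta\|_2\le\lambda\sqrt{|W\setminus W'|}\,\frac{\|X\Delta\|_2}{\sqrt{c_*n}},$$
which proves (3.2). ∎

### A.2 Proof of Lemma 3.2

An integer $h\ge1$ has $2^{h-1}$ compositions. So there are at most $(4p)^h$ ordered lists of groups with total length $h$. Call a pair $(W',W)$ *of order $h$* if it has one of the following two forms.

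- $W$ is the union of $S$ and a list of total length $h$, and $W'$ is the union of $S$ and a proper initial segment of that list.
- $W$ is the union of $S$ and a list of total length $h_0<h$, and $W'=W\setminus H$ with $|H|=h-h_0$.

The number of pairs of order $h$ is at most
$$h(4p)^h+\sum_{h_0<h}(4p)^{h_0}p^{h-h_0}\le(12p)^h.$$
Take $x=4hL$ in the hypothesis. Since $2\sum_{h\ge1}(12p)^h(ep)^{-4h}\le p^{-3}$, with probability at least $1-p^{-3}$ every pair of every order $h$ with $W\in\mathcal F$ satisfies
$$|\xi_W-\xi_{W'}|\le2\sqrt{|W\setminus W'|\,hL}+4ahL.\tag{A.2}$$

On this event, fix $V$ and a representation attaining $\gamma(V)$. Put a group of this representation in class $k\ge0$ if $4^k\le|G|/\ell(G)<4^{k+1}$. Let $R_k$ be the sum of $\sqrt{\ell(G)|G|}$ over class $k$. This class has total size at most $2^{k+1}R_k$ and total length at most $2^{-k}R_k$.

Add the nonempty classes to $S$ in decreasing order of $k$. After class $k$ is added, the total length is at most $2^{-k}Q_k$, where
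$$Q_k=\sum_{k'\ge k}2^{k-k'}R_{k'},\qquad\sum_kQ_k\le2\gamma(V).$$
By (A.2) and the Cauchy–Schwarz inequality,
$$|\xi_{S\cup V}-\xi_S|\le\sum_k\big(\sqrt{8LR_kQ_k}+4aLQ_k\big)\le\gamma(V)(4\sqrt L+8aL).$$
Removing a nonempty $H$ corresponds to a pair of order at most $\gamma(V)+|H|$. By (A.2), it contributes at most $(\gamma(V)+|H|)(2\sqrt L+4aL)$. ∎

### A.3 Proof of Lemma 3.3

The constants $C$ in this proof do not depend on $C_1$. Choose $S$ and $V^*$ as in Section 6.2. Put $M^*=S\cup V^*=S^\circ\cup V^*$ and $\hat\sigma_*=\hat\sigma_{M^*}$.

For a candidate pair $(T,V)$ with $M=T\cup V$, define
$$F=T\setminus S^\circ,\qquad H=S^\circ\setminus M,\qquad q=|F|+|H|,\qquad x=4(R+q)L.$$
Then $M=(S^\circ\cup V\cup F)\setminus H$, and $S^\circ\cup M\in\mathcal W$ by (3.3). Also define
$$b^M=E\hat b^M,\qquad\mathcal E_M=\|P_M^\perp X\beta\|_2^2=\|X(b^M-\beta)\|_2^2,\qquad\eta_M=\|P_M\epsilon\|_2^2-\sigma^2|M|.$$

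*Step 1: three events.* First, apply Lemma 3.2 to $\xi_W=\eta_W/(2\sigma^2)$ with $a=1$ and base set $S^\circ$. Its hypothesis is (6.1), because the columns involved are linearly independent. With probability at least $1-p^{-3}$, all candidates satisfy
$$|\eta_M-\eta_{M^*}|\le C\sigma^2x.\tag{A.3}$$

Second, the covariance of $\hat b^M$ is at most $\sigma^2I/(c_*n)$. For each fixed candidate, with probability at least $1-3e^{-x}$,
$$|\langle P_M^\perp X\beta,\epsilon\rangle|\le\sigma\sqrt{2x\mathcal E_M},\qquad\|(\hat b^M-b^M)_F\|_2^2\le\frac{5\sigma^2x}{c_*n}.\tag{A.4}$$
These statements depend only on $(V,F,H)$. The total length of a representation is at most its price, so $|\mathcal V|\le(8p)^R$. For each $q$ there are at most $p^q$ pairs $(F,H)$, since their union determines them. By a union bound, (A.4) holds for all candidates with probability at least $1-p^{-3}$.

Third, $b^{M^*}=\beta$ and $n-1-|M^*|\ge n/2$. Take $C_1$ large. By a Gaussian union bound and (6.1), with probability at least $1-2/p$ the pair $(S,V^*)$ is admissible and
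$$|\hat\sigma_*^2-\sigma^2|\le7\sigma^2\sqrt{L/n}.\tag{A.5}$$
The three events hold together with probability at least $1-3/p$, and we work on their intersection.

*Step 2: comparing residual variances.* Expanding the residual sums of squares gives the identity
$$(n-1-|M|)(\hat\sigma_M^2-\hat\sigma_*^2)=\mathcal E_M+2\langle P_M^\perp X\beta,\epsilon\rangle-(\eta_M-\eta_{M^*})+(\sigma^2-\hat\sigma_*^2)(|M^*|-|M|).$$
We have $\big||M^*|-|M|\big|\le d+q$ and $d\le\min(R^2,n)\le R\sqrt n$. By (A.3)–(A.5), it follows that
$$(n-1-|M|)(\hat\sigma_M^2-\hat\sigma_*^2)\ge\tfrac12\mathcal E_M-C\sigma^2(R+q)L.\tag{A.6}$$
For the selected pair the left side is nonpositive. The vector $b^M-\beta$ has at most $2s+2d+1\le m$ nonzero entries. Hence, for that pair,
$$c_*n\|b^M-\beta\|_2^2\le\mathcal E_M\le C\sigma^2(R+q)L.\tag{A.7}$$

*Step 3: bounding the number of errors.* For $k\in F$, admissibility gives $|\hat b_k^M|\ge\tau/2$, while $|\beta_k|<\tau/4$. For $k\in H$, we have $\hat b_k^M=b_k^M=0$ and $|\beta_k|\ge\tau/4$. By (A.4) and (A.7),
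$$\frac{q\tau^2}{16}\le2\|b^M-\beta\|_2^2+2\|(\hat b^M-b^M)_F\|_2^2\le\frac{C\sigma^2(R+q)L}n.$$
For sufficiently large $C_1$ this forces $q\le(R+q)/2$, so $q\le R$. This is (3.4).

The first bound in (3.5) now follows from (A.7). The second follows from (A.5), (A.6) and $\hat\sigma^2\le\hat\sigma_*^2$. ∎
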